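# A Simulation Proof of Sliced Rényi Pufferfish Privacy: Gaussian Calibration and Private Learning with Gradient Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simulation proof of the Gaussian calibration theorem of Zhang and Vorobeychik for *Sliced Rényi Pufferfish Privacy (SRPP)*, in both its Average and Joint forms. One explicit formula exhibits each slice of the release as a post-processing of a single Gaussian number, and the theorem follows by data processing. Iterating the formula handles noisy gradient descent without a composition lemma. We also show that their accountant based on *History-Uniform Caps (HUC)* is false for general caps, already for two steps on a smooth convex loss. We prove it with its original constants under either of two added hypotheses, and we give a tight bound for general caps.

## 1 Introduction

Differential Privacy (DP) [5] hides the contribution of one record. Pufferfish Privacy [8] hides a chosen secret whose relation to the dataset is described by a prior, and Rényi Pufferfish Privacy (RPP) [10] measures the leakage by Rényi divergence. The general mechanisms in this family [10, 12] scale their noise to an $\infty$-Wasserstein distance, which is expensive to compute in high dimensions.

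Zhang and Vorobeychik [14] therefore measure both sensitivity and leakage through one-dimensional projections. Their basic guarantee is a closed-form Gaussian calibration for Average and Joint SRPP [14, Theorems 4.5 and 4.6], which we take as the main theorem. They also state an accountant for clipped stochastic gradient descent (SGD) [14, Theorem 5.6].

The earlier proofs we know couple the two query distributions and then compare two Gaussian mixtures, using shift reduction, convexity or Hölder's inequality. Iterative algorithms require a composition argument on top of this. Both steps can be avoided. If $(A,B)$ is a coupling with $|A-B|\le z$ and $V\sim\mathcal N(0,\sigma^2)$, consider the randomized map

$$
g\ \longmapsto\ B+a\,g+\sqrt{1-a^2}\,V,\qquad a:=\frac{A-B}{z}. \tag{1}
$$

It turns $\mathcal N(z,\sigma^2)$ into the law of $A+V$, and $\mathcal N(0,\sigma^2)$ into the law of $B+V$. The two mixtures are thus no easier to distinguish than two plain Gaussians.

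**Contributions.**

(i) We prove the main theorem at full strength from (1) (Sec. 3). The proof uses only data processing and the divergence between two Gaussians, both of which the proof in [14] also uses. It needs no mixture inequality, Rényi envelope or manipulation of densities.

(ii) We extend (1) to iterative learning (Sec. 4). The HUC accountant cannot be proved as stated, because it is false (Proposition 4.1). Theorem 4.2 gives valid versions, and Theorem 4.3 shows that the correction is necessary.

We do not treat the finite-sample and multi-mechanism results of [14]. Proofs are in the appendix, and the main theorem depends only on Appendix A.

### 1.1 Related Work

**Wasserstein Mechanisms.** Calibration to $W_\infty$ is due to Song et al. [12]. Pierquin et al. [10] obtain the Rényi version from the shift reduction lemma of Feldman et al. [6]. The proof in [14] writes each slice as a mixture over a coupling, and its last steps amount to the joint quasi-convexity of Rényi divergence [13]. Ding et al. [3] apply Hölder's inequality to the mixture densities. Their conditions average over the coupling and so are finer than a $W_\infty$ bound. We do not recover that refinement.

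**Privacy by Simulation.** Simulating a mechanism from a canonical pair of distributions is an established technique in DP [7], and it underlies Gaussian DP [4]. The closest work is that of Smith and Thakurta [11]. They simulate Gaussian answers by multiplying a Gaussian input by a vector $m$ and adding noise of covariance $I-mm^\top$. We borrow this device. What we add is the choice of $m$ as the random normalized displacement of a coupling drawn inside the simulator, which is how the Pufferfish prior is absorbed.

**Composition and Restricted Observers.** Rényi DP composes adaptively [9], whereas Pufferfish guarantees compose only under further conditions [1, 8]. Guarantees against restricted adversaries need not survive post-processing [2]. Our counterexample is an instance of the latter phenomenon.

## 2 Preliminaries: Sliced Rényi Pufferfish Privacy

This section recalls the definitions of [14]. Throughout, $\alpha>1$ and $\mathtt D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int (dP/dQ)^\alpha\,dQ$, with value $+\infty$ unless $P\ll Q$.

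A *Pufferfish scenario* $(\mathcal S,\mathcal Q,\Theta)$ consists of secrets, protected pairs of secrets, and priors on the secret $S$ and the dataset $X$. Call $(\theta,s_i,s_j)$ *admissible* if $\theta\in\Theta$, $(s_i,s_j)\in\mathcal Q$, and both secrets have positive probability under $\theta$. Given such a triple and a random quantity $Z$, write

$$
\mathtt D_\alpha[Z]:=\mathtt D_\alpha\big(\Pr(Z\mid s_i,\theta)\,\big\|\,\Pr(Z\mid s_j,\theta)\big).
$$

A *slice profile* $(\mathcal U,\omega)$ is a set of unit vectors in $\mathbb R^d$ with a probability measure on it.

**Definition 2.1 (SRPP [14]).** A mechanism with output $Y\in\mathbb R^d$ is *$(\alpha,\epsilon,\omega)$-Ave-SRPP* if, for every admissible triple,

$$
\int \mathtt D_\alpha[\langle Y,u\rangle]\,d\omega(u)\le\epsilon .
$$

It is *$(\alpha,\epsilon,\omega)$-Joint-SRPP* if, for every admissible triple,

$$
\frac1{\alpha-1}\log\int e^{(\alpha-1)\mathtt D_\alpha[\langle Y,u\rangle]}\,d\omega(u)\le\epsilon .
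$$

Both left-hand sides are at most $\sup_{u\in\mathcal U}\mathtt D_\alpha[\langle Y,u\rangle]$. The unsliced notion, $(\alpha,\epsilon)$-RPP, asks that $\mathtt D_\alpha[Y]\le\epsilon$.

**Definition 2.2 (Sliced sensitivity [14]).** For laws $\mu,\nu$ on $\mathbb R$, let $W_\infty(\mu,\nu)$ be the infimum of all $z$ for which some coupling $(A,B)$ has $|A-B|\le z$ almost surely. For a query $f$ with values in $\mathbb R^d$, let $\Delta^u_\infty$ be the supremum, over admissible triples, of the $W_\infty$ distance between the laws of $\langle f(X),u\rangle$ under $s_i$ and $s_j$. Set

$$
\overline\Delta^2:=\int(\Delta^u_\infty)^2\,d\omega(u),\qquad \Delta_\star^2:=\sup_{u\in\mathcal U}(\Delta^u_\infty)^2 .
$$

**Standard facts.** All our upper bounds rest on two facts [13, Example 2, Eq. (10), and additivity].

- **(F1)** $\mathtt D_\alpha(PK\|QK)\le \mathtt D_\alpha(P\|Q)$ for every Markov kernel $K$.
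- **(F2)** $\mathtt D_\alpha\big(\mathcal N(m,\sigma^2I)\,\|\,\mathcal N(0,\sigma^2I)\big)=\alpha\|m\|^2/(2\sigma^2)$.

## 3 Gaussian Sliced Wasserstein Mechanism

We now state the main theorem, which contains Theorems 4.5 and 4.6 of [14].

**Theorem 3.1.** *Fix a Pufferfish scenario, a continuous or finite slice profile, $\alpha>1$ and $\epsilon>0$. Let $\mathcal M(X)=f(X)+N$, where $N\sim\mathcal N(0,\sigma^2I_d)$ is independent of $(S,X)$.*

*(i) If $\sigma^2\ge\alpha\overline\Delta^2/(2\epsilon)$, then $\mathcal M$ is $(\alpha,\epsilon,\omega)$-Ave-SRPP.*

*(ii) If $\sigma^2\ge\alpha\Delta_\star^2/(2\epsilon)$, then $\mathcal M$ is $(\alpha,\epsilon,\omega)$-Joint-SRPP.*

The proof (Appendix A) consists of checking one mean and one variance in (1). Since (1) does not involve $\alpha$, it also gives more. For every $z>\Delta^u_\infty$, *any* divergence that obeys data processing is no larger on the slice $u$ than between $\mathcal N(z,\sigma^2)$ and $\mathcal N(0,\sigma^2)$.

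## 4 SRPP-Learning with Gradient Clipping

We turn to iterative learning. Let $\mathcal U=\{u_1,\dots,u_m\}$ have weights $\omega_1,\dots,\omega_m$. Following the analysis in [14], the algorithm computes

$$
Y_t=f_t(X,Y_{<t};R_t)+N_t,\qquad t=1,\dots,T, \tag{2}
$$

and outputs $Y_T$. Here $f_t$ is a measurable update, $R=(R_t)_t$ is the minibatch randomness, and the $N_t\sim\mathcal N(0,\sigma^2I_d)$ are i.i.d. with $\sigma>0$. The pair $(S,X)$, the randomness $R$ and the noise are mutually independent. We abbreviate $c:=\alpha/(2\sigma^2)$.

**Noise convention.** In (2), $\sigma$ is the noise level of the iterate. Algorithm 1 of [14] perturbs the gradient, and its analysis absorbs the step size into the covariance. Our counterexamples use unit steps, for which the two conventions agree in law.

### 4.1 History-Uniform Caps

**Definition 4.1.** Each inequality below is required almost surely, for every admissible triple, every coupling $(X,X')$ of the datasets under $s_i$ and $s_j$, and every fixed choice of the histories that appear in it.

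- The numbers $h_{t,\ell}$ form a *HUC* [14] if $\langle f_t(X,y;R_t)-f_t(X',y;R_t),u_\ell\rangle^2\le h_{t,\ell}$.
- The HUC is *slice-stable* if $\langle f_t(X,y;R_t)-f_t(X',y';R_t),u_\ell\rangle^2\le h_{t,\ell}$ whenever $\langle y_k,u_\ell\rangle=\langle y'_k,u_\ell\rangle$ for all $k<t$.
- The numbers $\bar h_t$ are *Euclidean caps* if $\|f_t(X,y;R_t)-f_t(X',y;R_t)\|^2\le\bar h_t$.

A HUC is automatically slice-stable when each $\langle f_t,u_\ell\rangle$ depends on the history only through its $u_\ell$-projections. Every HUC also supplies the Euclidean caps

$$
\bar h_t=\sup\{\|v\|^2:\ \langle v,u_\ell\rangle^2\le h_{t,\ell}\ \text{for all }\ell\}, \tag{3}
$$

which are finite when $\mathcal U$ spans $\mathbb R^d$.

Clipping gives Euclidean caps directly. Suppose gradients are clipped at norm $C$, at most $K_t$ of the $B_t$ sampled records differ, and the update is $L_t$-Lipschitz in the averaged gradient. That average moves by at most $2K_tC/B_t$, so we may take

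$$
\bar h_t=(2K_tL_tC/B_t)^2. \tag{4}
$$

### 4.2 HUC Accountant for Gaussian Noise

Theorem 5.6 of [14] asserts that, for every HUC,

$$
\sigma^2\ge\frac{\alpha}{2\epsilon}\sum_{t,\ell}\omega_\ell h_{t,\ell}\ \Rightarrow\ \text{Ave-SRPP},\qquad
\sigma^2\ge\frac{\alpha}{2\epsilon}\sum_{t}\max_\ell h_{t,\ell}\ \Rightarrow\ \text{Joint-SRPP}, \tag{5}
$$

with parameters $(\alpha,\epsilon,\omega)$.

**Proposition 4.1.** *Both implications in (5) fail for some instance of clipped SGD with $d=T=2$, unit step size and a smooth convex loss.*

In the example (Appendix D), the secret enters along one direction and the next step carries it into another. Step 1 of the proof in [14] conditions on the full history, while Step 2 uses the resulting bound as if it conditioned on the projected history. The example has no subsampling, so it also refutes the subsampling-aware version [14, Theorem 5.7].

The valid statements all come from iterating (1).

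**Lemma 4.1 (Gaussian simulation).** *Let $W_0,W_1$ be jointly distributed random elements, and let $g_t$ be measurable maps into $\mathbb R^{k_t}$. For $b\in\{0,1\}$, let $P_b$ be the law of the sequence*

$$
Z_t=g_t(W_b,Z_{<t})+N_t,\qquad t=1,\dots,T,
$$

*where the $N_t\sim\mathcal N(0,\sigma^2I_{k_t})$ are independent of each other and of $(W_0,W_1)$. Suppose that, for each $t$ and each fixed $z_{<t}$,*

$$
\|g_t(W_1,z_{<t})-g_t(W_0,z_{<t})\|^2\le H_t<\infty\quad\text{almost surely.}
$$

*Then one Markov kernel sends $\mathcal N\big(b(\sqrt{H_t})_{t\le T},\sigma^2I_T\big)$ to $P_b$ for both values of $b$. In particular, $\mathtt D_\alpha(P_1\|P_0)\le c\sum_tH_t$.*

The kernel draws $(W_0,W_1)$ once, at the start. We therefore never need the conditional law of the dataset given past outputs, which is the usual obstacle to Pufferfish composition.

**Theorem 4.2.** *The following hold for the algorithm (2) and every admissible triple.*

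*(a) If $h$ is a slice-stable HUC, then*
$$
\mathtt D_\alpha\big[(\langle Y_t,u_\ell\rangle)_{t\le T}\big]\le c\sum_{t\le T}h_{t,\ell}\quad\text{for every }\ell .
$$

*(b) If $\bar h_t$ are Euclidean caps, then*
$$
\mathtt D_\alpha\big[(Y_t)_{t\le T}\big]\le c\sum_{t\le T}\bar h_t .
$$

*(c) If $h$ is any HUC and $\bar h_t$ are Euclidean caps, for instance (3), then*
$$
\mathtt D_\alpha[\langle Y_T,u_\ell\rangle]\le c\Big(\sum_{t<T}\bar h_t+h_{T,\ell}\Big)\quad\text{for every }\ell .
$$

Averaging or maximizing (a) over $\ell$ gives (5), with its original constants, for slice-stable caps. Part (b) gives (5), and even unsliced RPP for the whole trajectory, whenever $h_{t,\ell}=\bar h_t$ for all $\ell$. This covers the global clipping cap (4). Part (c) needs no added hypothesis: (5) becomes true once $h_{t,\ell}$ is replaced by $\bar h_t$ for $t<T$.

### 4.3 Tightness

For general caps, slicing can reduce the cost of the last step only.

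**Theorem 4.3.** *Let $v_1,\dots,v_T\in\mathbb R^d$ satisfy $\langle v_t,u_\ell\rangle^2\le h_{t,\ell}$ for all $t,\ell$. There is a sequence of algorithms of the form (2), each with secret $X=S\in\{0,1\}$ and HUC $h$, along which*

$$
\mathtt D_\alpha[\langle Y_T,u_\ell\rangle]\ \longrightarrow\ c\Big(\sum_{t<T}\|v_t\|^2+\langle v_T,u_\ell\rangle^2\Big)\qquad\text{for every }\ell .
$$

Thus Theorem 4.2(c) with the caps (3) is optimal on each slice whose last cap is attained by a feasible $v_T$. For example, let $\mathcal U$ be the coordinate axes, $h_{t,\ell}=1$ and $v_t=(1,\dots,1)$. For any $\omega$, the worst-case Ave- and Joint-SRPP costs both equal $c\,(d(T-1)+1)$, whereas (5) predicts $cT$.

## 5 Conclusion

A slice of the Gaussian sliced Wasserstein mechanism can be simulated from one Gaussian number, and this proves the Average and Joint calibrations together. The same construction, with one number per step, handles noisy iterative learning. There the HUC accountant holds for slice-stable caps and for Euclidean caps. For general caps, the worst case pays the full Euclidean cost at every step but the last.

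## Outline of Appendix

Appendix A proves the main theorem. Appendices B and C give the upper bounds for iterative learning. Appendices D and E give the counterexample and the matching lower bound.

## A Proof of Theorem 3.1

Fix an admissible triple and a direction $u$ with $\Delta^u_\infty<\infty$. Suppose $\sigma>0$, and take any $z>\Delta^u_\infty$.

**Step 1 (Simulate the slice).** By Definition 2.2, the laws of $\langle f(X),u\rangle$ under $s_i$ and $s_j$ have a coupling $(A,B)$ with $a:=(A-B)/z\in[-1,1]$. Let $K$ be the kernel that, on input $g$, draws $(A,B)$ and an independent $V\sim\mathcal N(0,\sigma^2)$, and returns

$$
B+ag+\sqrt{1-a^2}\,V .
$$

Feed it $G\sim\mathcal N(bz,\sigma^2)$ with $b\in\{0,1\}$. Given $(A,B)$, the output is Gaussian with mean $B+b(A-B)$ and variance $a^2\sigma^2+(1-a^2)\sigma^2=\sigma^2$. Since $\langle N,u\rangle\sim\mathcal N(0,\sigma^2)$, the output has the law of $\langle\mathcal M(X),u\rangle$ under $s_i$ when $b=1$, and under $s_j$ when $b=0$.

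**Step 2 (Conclude).** Apply (F1) and (F2), and let $z\downarrow\Delta^u_\infty$:

$$
\mathtt D_\alpha[\langle\mathcal M(X),u\rangle]\le\frac{\alpha(\Delta^u_\infty)^2}{2\sigma^2}.
$$

Integrating over $u$ gives (i), and taking the supremum over $u$ gives (ii).

If $\sigma=0$, either hypothesis forces $\Delta^u_\infty=0$ for $\omega$-almost every $u$. The two projected laws then coincide, and both costs are zero. ∎

## B Proof of Lemma 4.1

**Step 1 (The kernel).** On input $G\in\mathbb R^T$, draw $(W_0,W_1)$. For $t=1,\dots,T$, put

$$
\delta_t:=g_t(W_1,Z_{<t})-g_t(W_0,Z_{<t}).
$$

Let $a_t:=\delta_t/\sqrt{H_t}$ if $0<\|\delta_t\|^2\le H_t$, and $a_t:=0$ otherwise. As $\|a_t\|\le1$, we may draw a fresh $V_t\sim\mathcal N\big(0,\sigma^2(I-a_ta_t^\top)\big)$ and set

$$
Z_t:=g_t(W_0,Z_{<t})+a_tG_t+V_t .
$$

**Step 2 (Its output law).** Let the inputs $G_t\sim\mathcal N(b\sqrt{H_t},\sigma^2)$ be independent. Then $G_t$ is independent of $(W_0,W_1,Z_{<t})$. Given these variables, $Z_t$ is therefore Gaussian with covariance $\sigma^2I$ and mean

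$$
g_t(W_0,Z_{<t})+b\sqrt{H_t}\,a_t .
$$

In particular, $Z_{<t}$ has a Lebesgue density given $(W_0,W_1)$. By Fubini's theorem, the assumed cap almost surely holds at Lebesgue-almost every history, so it almost surely holds at $Z_{<t}$. Hence $\sqrt{H_t}\,a_t=\delta_t$, and the mean above is $g_t(W_b,Z_{<t})$.

These are the transitions that define $P_b$. The divergence bound follows from (F1) and (F2). ∎

## C Proof of Theorem 4.2

Fix an admissible triple and any coupling $(X,X')$, independent of $R$ and the noise.

**Parts (b) and (c).** We may assume that the caps involved are finite. For (b), apply Lemma 4.1 with $W_1=(X,R)$, $W_0=(X',R)$, $g_t=f_t$ and $H_t=\bar h_t$.

For (c), change only the last step, taking $g_T=\langle f_T,u_\ell\rangle$ and $H_T=h_{T,\ell}$. Then discard $Y_{<T}$ by (F1).

**Part (a).** Let $u=u_\ell$, let $\Pi$ be the orthogonal projection onto $u^\perp$, and let $(N'_t)_t$ be an independent copy of the noise. Take

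$$
W_1=\big(X,R,(\Pi N_t)_t\big),\qquad W_0=\big(X',R,(\Pi N'_t)_t\big).
$$

A value $w=(x,r,n)$ and scalars $z_{<t}$ determine a full history through the recursion

$$
y_k=z_ku+\Pi f_k(x,y_{<k};r_k)+n_k,\qquad k<t.
$$

Define $g_t(w,z_{<t}):=\langle f_t(x,y_{<t};r_t),u\rangle$. The projected iterates $Z_t=\langle Y_t,u\rangle$ then satisfy

$$
Z_t=g_t(W_1,Z_{<t})+\langle N_t,u\rangle ,
$$

and likewise for $W_0$. The scalar noises are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $(W_0,W_1)$.

For fixed $z_{<t}$, the histories built from $W_1$ and $W_0$ have equal $u$-projections. Given $(X,X',R)$, their components in $u^\perp$ have a joint density. By Fubini's theorem, the slice-stable bound holds almost surely at this random pair of histories. Lemma 4.1 therefore applies with $H_t=h_{t,\ell}$. ∎

## D Proof of Proposition 4.1

Let the dataset be one record $X=S\in\{0,1\}$, used at both steps, and let $\mathcal U=\{e_1\}$. Start at the origin and use the convex loss

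$$
\mathcal L(\xi;x)=\log\cosh(\xi^{(1)}-\xi^{(2)})-x\,\xi^{(2)} .
$$

Its gradient is $(\tau,-\tau-x)$ with $\tau=\tanh(\xi^{(1)}-\xi^{(2)})$. This has norm at most $\sqrt5$, so clipping at $C=3$ is inactive.

At every history, changing $x$ moves the update by $\pm e_2$. Hence $h_{1,1}=h_{2,1}=0$ is a HUC. Either implication in (5) would then give $\mathtt D_\alpha[Y_2^{(1)}]\le\epsilon$ for every $\epsilon>0$.

However, $Y_1=xe_2+N_1$, and so

$$
\mathbb E\big[Y_2^{(1)}\mid S=x\big]=\mathbb E\tanh\big(x+N_1^{(2)}-N_1^{(1)}\big).
$$

This is zero for $x=0$ by symmetry, and positive for $x=1$ by strict monotonicity. The two laws differ, so their Rényi divergence is positive. ∎

## E Proof of Theorem 4.3

We use one further standard fact: on a Polish space, $\mathtt D_\alpha$ is jointly lower semicontinuous under weak convergence [13, Theorem 19].

**Step 1 (Construction).** For $t<T$, set $f_t(x,y)=xv_t$. Define

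$$
\rho:=\sum_{t<T}\|v_t\|^2,\qquad \Lambda(y):=\sum_{t<T}\langle y_t,v_t\rangle .
$$

Under secret $x$, the statistic $\Lambda=\Lambda(Y_{<T})$ has law $\mathcal N(x\rho,\sigma^2\rho)$. Choose $w$ orthogonal to none of the $u_\ell$. For an integer $n\ge1$, set

$$
f_T(x,y)=xv_T+n\lfloor n\Lambda(y)\rfloor\,w .
$$

At a common history, changing $x$ moves step $t$ by $\pm v_t$, so $h$ is a HUC. Theorem 4.2(c), applied with the caps $\|v_t\|^2$ and $\langle v_t,u_\ell\rangle^2$, bounds each slice divergence by the claimed limit.

**Step 2 (Decoding).** Fix $\ell$. Put $\beta:=\langle w,u_\ell\rangle\neq0$ and $E:=\langle xv_T+N_T,u_\ell\rangle$, so that

$$
\langle Y_T,u_\ell\rangle=\beta n\lfloor n\Lambda\rfloor+E .
$$

Let $k$ be the integer nearest to $\langle Y_T,u_\ell\rangle/(\beta n)$, and post-process the slice into the pair

$$
\big(k/n,\ \langle Y_T,u_\ell\rangle-\beta nk\big).
$$

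Once $n>2|E/\beta|$, this pair equals $(\lfloor n\Lambda\rfloor/n,\,E)$. It therefore converges almost surely to $(\Lambda,E)$ under either secret.

Given the secret, $\Lambda$ and $E$ are independent Gaussians. By (F1), lower semicontinuity, and (F2) after rescaling $\Lambda$ (or dropping it if $\rho=0$),

$$
\liminf_{n\to\infty}\mathtt D_\alpha[\langle Y_T,u_\ell\rangle]\ \ge\ \mathtt D_\alpha[(\Lambda,E)]=c\big(\rho+\langle v_T,u_\ell\rangle^2\big).
$$

This matches the upper bound from Step 1. ∎
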